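# Core Equivalence in Combinatorial Markets with Single-Unit Traders, With and Without Side Payments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stable outcomes of a combinatorial market depend on how personalized its prices are and on who may make side payments. Grosz & Vanoli distinguish 25 such settings and show that their cores can differ. We prove an exact core equivalence theorem that covers all of them. Suppose that there are $m$ item types and that no agent owns or values more than $\Delta\ge2$ units of any type. Suppose also that some efficient allocation contains, for every type, $t$ buyers and $t$ sellers whose entire trade is one unit of that type. Once $t$ reaches a threshold depending only on $m$ and $\Delta$, the core of every setting is exactly the (possibly empty) set of Walrasian payoffs. The number of agents and the complementarities between items are unrestricted.

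We also determine, for every setting, whether this threshold is polynomial. It equals $\Delta$ under transferable utility. It is $O(m^2\Delta\log(m\Delta))$ as soon as one side of the market may make side payments, even with anonymous linear prices. In the three settings with neither side payments nor fully personalized prices, it is $\Delta^{\Theta(m)}$ for $\Delta\ge m^2$. In the two of these with anonymous prices, it is exponential in $m$ already for $\Delta=3$.

## 1 Introduction

A classical justification of competitive prices is that they describe exactly the outcomes from which no coalition can profitably walk away. For divisible goods, this holds in the limit of large markets (Debreu & Scarf [7]; see [1, 2] for quantitative versions). For indivisible goods, it holds exactly in assignment and job markets, where every seller has a single object to sell [13, 18]. In combinatorial markets, where both sides trade bundles, it fails. Bikhchandani & Ostroy [5] define four orders of increasingly personalized prices, and their pricing equilibria lie in the core but need not exhaust it. Bichler & Waldherr [3] add a fifth order.

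Grosz & Vanoli [10] impose the pricing rules on deviating coalitions as well, and combine each order with five side-payment schemes. They show that 17 of the resulting 25 settings have the usual transferable-utility (TU) core. In the other eight, stable outcomes may be inefficient, and changing who may collude can create or destroy stability. Their examples have at most seven agents. This raises two questions: do these differences survive competition, and how much competition is needed to remove them?

Exact core equivalence after finitely many replications is known for linear programming games [16, 17] and for the strong core of discrete exchange economies [12]. In those results, a coalition may agree on any terms. When it must use a common price list, replication alone does not give equivalence (Example A.2). Deviations supported by a common price were studied by Mas-Colell [14] for a continuum of agents, where a coalition has no difficulty balancing its trades exactly. In related work on electricity auctions, Hübner [11] shows that a large share of convex bids makes the existence of an equilibrium likely. Our concern is whether anything other than an equilibrium can be stable.

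### Our Contributions

We consider economies with $m$ item types and *trade size* $\Delta$: no seller owns, and no buyer values, more than $\Delta$ units of any item. Valuations are otherwise arbitrary monotone functions. An economy has a *fringe of size $t$* if, in some efficient allocation, every item has at least $t$ buyers and at least $t$ sellers whose entire trade is one unit of that item. These agents may be an arbitrarily small part of the market.

As in [10], $\mathcal C^{\mathcal T}(\mathcal E_h^r)$ denotes the core for pricing order $h$, side-payment scheme $r$, and utility transfers within the blocks of a partition $\mathcal T$. We write $\mathcal W(\mathcal E)$ for the set of Walrasian payoff vectors.

**Theorem 1.1.** *Let $\mathcal E$ have $m$ items, trade size $\Delta$, and a fringe of size $2\Delta(2m\Delta+1)^{3m}$. Then $\mathcal C^{\mathcal T}(\mathcal E_h^r)=\mathcal W(\mathcal E)$ for every order $h$, every scheme $r$, and every partition $\mathcal T$.*

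In such an economy all stability notions coincide, and every stable outcome is efficient. A stable outcome exists precisely when a Walrasian equilibrium does, that is, when the standard linear relaxation of welfare maximization has an integral optimum [4].

Our central result is that side payments on just one side of the market reduce the required fringe to polynomial size.

**Theorem 1.2.** *Let $\mathcal E$ have $m$ items, trade size $\Delta$, and a fringe of size at least $108\,m^2\Delta\log_2(2m\Delta+1)$. Suppose that $r\ne\mathrm{no}$, or that one block of $\mathcal T$ contains all buyers or all sellers. Then $\mathcal C^{\mathcal T}(\mathcal E_h^r)=\mathcal W(\mathcal E)$ for every order $h$.*

The exponential gap between the two theorems cannot be avoided. Let $\tau_h^r(m,\Delta)$ be the least $t$ such that the NTU-core of $\mathcal E_h^r$ equals $\mathcal W(\mathcal E)$ in every economy with $m$ items, trade size $\Delta$, and a fringe of size $t$.

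**Theorem 1.3.** *For $\Delta\ge2$, the threshold $\tau_h^r(m,\Delta)$ is at least $\Delta$ in every setting, and it satisfies the following bounds.*

| Setting | Lower bound | Upper bound |
|---|---|---|
| $r\in\{\mathrm{full},\mathrm{sep}\}$, or $h\ge4$, or $(h,r)=(3,\mathrm{sell})$ | $\Delta$ | $\Delta$ |
| the other five settings with $r\in\{\mathrm{buy},\mathrm{sell}\}$ | $\Delta$ | $108\,m^2\Delta\log_2(2m\Delta+1)$ |
| $h=3$, $r=\mathrm{no}$ | $\binom{\Delta}{m}$ | $2\Delta(2m\Delta+1)^{3m}$ |
| $h\in\{1,2\}$, $r=\mathrm{no}$ | $\frac14\big((\Delta-1)^{\lfloor m/2\rfloor-1}-2\Delta\big)$ | $2\Delta(2m\Delta+1)^{3m}$ |

*In particular, the threshold is bounded by a polynomial in $m$ and $\Delta$ if and only if $r\neq\mathrm{no}$ or $h\ge4$.*

Walrasian outcomes need no side payments, so the payments in Theorem 1.2 matter only as a threat. They let a deviating coalition share the cost of the few units by which its bundles fail to match. A ban on side payments removes this threat, and can thereby protect non-competitive outcomes against an exponentially larger fringe.

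The first row of the table is elementary given [10]. The other upper bounds use the Steinitz lemma and a finite counterpart of the price-supported objections in [14]. The proof of Theorem 1.2 also adapts an idea of Cheung & Swamy [6] from revenue maximization: scale the capacities of a linear program and read prices from its dual.

## 2 Preliminaries

The agents $N$ are divided into buyers $I$ and sellers $J$. We write $e_a$ for the unit vector of item $a$, $\mathbf 1$ for the all-ones vector, and $\rho(C)=\sum_{k\in C}\rho_k$.

Buyer $i$ has a valuation $v_i$ on $\mathbb Z^m_{\ge0}$. Seller $j$ has an endowment $\Omega_j$ and a cost $v_j$ for each of its sub-bundles. All these functions are monotone and vanish at $0$. Trade size $\Delta$ means that $\Omega_j\le\Delta\mathbf 1$ and $v_i(x)=v_i(\min\{x,\Delta\mathbf 1\})$, with the minimum taken coordinatewise.

A *trade* is an integer vector $x\ge0$ for a buyer, and an integer vector $-\Omega_j\le x\le0$ for seller $j$. Put $w_i(x)=v_i(x)$ and $w_j(x)=-v_j(-x)$, so that every $w_k$ is non-decreasing. An *allocation* of a coalition $C$ is a family of trades with $\sum_{k\in C}x_k=0$. Its welfare is $\sum_{k\in C}w_k(x_k)$. An allocation of $N$ is *efficient* if it attains the maximum welfare $W$.

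A *Walrasian equilibrium* is an allocation $x$ of $N$ with item prices $p\ge0$ such that each $x_k$ maximizes $w_k(y)-p\cdot y$ over the trades $y$ of $k$. These maxima form its payoff vector. The allocation of a Walrasian equilibrium is efficient.

### 2.1 Market Settings and Stability

We recall the settings of [10]. Goods are exchanged in packages, and the order $h$ determines how they are priced.

| Order | Prices |
|---|---|
| 1 | one price per item |
| 2 | one price per package |
| 3 | one price per package and buyer |
| 4 | one price per package, buyer and seller |
| 5 | one total payment per agent, subject to budget balance |

Prices are non-negative, and the empty package is free. In orders 2 to 4, packages pass unopened from sellers to buyers.

The scheme $r$ allows side payments among all agents (full), within each side (sep), among buyers only (buy), among sellers only (sell), or not at all (no). An *assignment* consists of admissible packages, prices and side payments. Our upper bounds in Section 3 use only two properties of these settings.

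- **(F1)** An assignment of a coalition determines an allocation, and its payoffs sum to the welfare of that allocation.
- **(F2)** In every order, any allocation can be carried out at any item prices $q\ge0$, together with any side payments that $r$ allows.

The first is budget balance. For the second, route the units from sellers to buyers in any way and price every package linearly (cf. [10, Section 3.2]).

**Definition 2.1** ($\mathcal T$-core [10]). A vector $\rho\in\mathbb R^N$ lies in $\mathcal C^{\mathcal T}(\mathcal E_h^r)$ if

1. some assignment of $N$ gives every block $T\in\mathcal T$ the total payoff $\rho(T)$, and
2. no nonempty coalition $C$ has an assignment that gives $C\cap T$ more than $\rho(C\cap T)$ for every block $T$ meeting $C$.

The *NTU-core* is the case in which all blocks are singletons.

### 2.2 Objections

Given $\rho$, let
$$b_k(x)=w_k(x)-\rho_k .$$
This is the most that $k$ can pay for the trade $x$ without falling below $\rho_k$. The *gain* of $k$ from $x$ at prices $q$ is $b_k(x)-q\cdot x$.

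**Definition 2.2.** Consider a nonempty coalition $C$, trades $(y_k)_{k\in C}$, and prices $q\ge0$ such that
$$\sum_{k\in C}y_k\le0,\qquad q\cdot\sum_{k\in C}y_k=0. \tag{1}$$
They form an *objection* to $\rho$ if every member has positive gain. For $P\in\{I,J\}$, they form a *$P$-objection* if the members in $P$ have positive total gain and every other member has non-negative gain.

We call $\rho$ *weakly stable* if $\rho(N)\le W$ and $\rho$ admits no objection.

A weakly stable vector is non-negative, since an agent with $\rho_k<0$ objects alone.

**Lemma 2.3.** *The following hold for every $h$, $r$ and $\mathcal T$.*

1. *Every Walrasian payoff vector lies in $\mathcal C^{\mathcal T}(\mathcal E_h^r)$.*
2. *Every vector in $\mathcal C^{\mathcal T}(\mathcal E_h^r)$ is weakly stable.*
3. *If $r$ allows side payments within $P$, or $P$ lies in one block of $\mathcal T$, then no vector in $\mathcal C^{\mathcal T}(\mathcal E_h^r)$ admits a $P$-objection.*

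*Proof.* A Walrasian payoff vector $\rho$ with prices $p$ is realizable by (F2). Every allocation $y$ of a coalition $C$ has welfare $\sum_{k\in C}(w_k(y_k)-p\cdot y_k)\le\rho(C)$. By (F1), some block meeting $C$ does not improve.

A core vector satisfies $\rho(N)\le W$ by (F1). Under (1), only items of price zero are in excess supply. Cancelling these sales produces an allocation and lowers no gain. By (F2), an objection therefore gives an assignment that improves every member. This proves part 2.

Finally, take a $P$-objection. If $P=J$, first remove all buyers with $q\cdot y_i=0$, which preserves (1). In either case, cancel the excess sales and remove all members who do not trade. As $\rho\ge0$, the total gain in $P$ stays positive. Now replace $q$ by $q+\varepsilon\mathbf 1$ if $P=I$, and by $(1-\varepsilon)q$ if $P=J$. For small $\varepsilon>0$, each member outside $P$ has positive gain, and so do the members in $P$ in total. Under either hypothesis of part 3, this violates Definition 2.1. ∎

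Throughout, let
$$L=(2m\Delta+1)^m,\qquad X=\{-\Delta,\dots,\Delta\}^m,$$
so that $|X|\le L$. We need a standard consequence of the Steinitz lemma (see, e.g., [8]).

**Lemma 2.4.** *Every finite multiset of vectors in $X$ with sum zero can be partitioned into parts of size at most $L$, each with sum zero.*

*Proof.* By [9], vectors in $\mathbb R^m$ with maximum norm at most $\Delta$ and sum zero can be ordered so that all partial sums have maximum norm at most $m\Delta$. If there are more than $L$ vectors, two nonempty partial sums coincide. This splits the multiset into two nonempty parts with sum zero, and we continue by induction. ∎

## 3 Equivalences

In Sections 3.1 to 3.3, $\rho$ is weakly stable and $\mathcal E$ has a fringe of size $t\ge\Delta$. The fringe quotes a bid and an ask for every item. If these agree, $\rho$ is Walrasian. Otherwise, the remaining agents lose an amount proportional to $t$, and the task is to turn this loss into an admissible deviation.

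### 3.1 Bids and Asks

Fix an efficient allocation $x^*$ that witnesses the fringe. For every item $a$, fix exactly $t$ buyers with trade $e_a$ and $t$ sellers with trade $-e_a$. We call them the *fringe agents*.

Sort the bids $b_i(e_a)$ of these buyers and the asks $-b_j(-e_a)$ of these sellers as
$$\beta_{a,1}\ge\dots\ge\beta_{a,t},\qquad 0\le\sigma_{a,1}\le\dots\le\sigma_{a,t}.$$
We have $\beta_{a,1}\le\sigma_{a,1}$, since otherwise two agents object at an intermediate price.

For a parameter $\ell$ with $\Delta\le\ell\le t$, call the first $\ell$ agents of each list *dealers*, and set
$$\underline p_a=\max\{0,\beta_{a,\ell}\},\qquad \overline p_a=\sigma_{a,\ell},\qquad s=\sum_a(\overline p_a-\underline p_a).$$
Then $0\le\underline p\le\overline p$. Every selling dealer of $a$ asks at most $\overline p_a$. If $\underline p_a>0$, every buying dealer of $a$ bids at least $\underline p_a$.

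**Lemma 3.1.** *Every trade $y$ of a buyer $i$ satisfies $b_i(y)\le\overline p\cdot y$, and every trade $y$ of a seller $j$ satisfies $b_j(y)\le\underline p\cdot y$. If $s=0$, then $\rho\in\mathcal W(\mathcal E)$.*

*Proof.* Suppose that $b_i(y)>\overline p\cdot y$. We may assume $y\le\Delta\mathbf 1$. Then $i$, together with $y_a$ selling dealers of each item $a$, objects at prices $\overline p+\varepsilon\mathbf 1$ for small $\varepsilon>0$.

Suppose that $b_j(y)>\underline p\cdot y$. Then $j$, together with $|y_a|$ buying dealers of each item with $\underline p_a>0$, objects at prices $(1-\varepsilon)\underline p$.

If $s=0$, put $p=\underline p=\overline p$. Then $w_k(y)-p\cdot y\le\rho_k$ for all $k$ and $y$. Summing at $y=x_k^*$ gives $W\le\rho(N)\le W$. Hence equality holds for each $k$, and $(x^*,p)$ is a Walrasian equilibrium with payoffs $\rho$. ∎

**Lemma 3.2.** *There is a set $S$ of non-fringe agents with an allocation $(x_k)_{k\in S}$ such that all $x_k$ lie in $X$ and*
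$$\sum_{k\in S}b_k(x_k)\ge(t-\ell+1)\,s .$$

*Proof.* We have $\sum_{k\in N}b_k(x_k^*)=W-\rho(N)\ge0$. The fringe agents contribute
$$\sum_a\sum_{n=1}^t(\beta_{a,n}-\sigma_{a,n})\le-(t-\ell+1)s,$$
because every term is non-positive and those with $n\ge\ell$ are at most $\underline p_a-\overline p_a$.

The trades of the fringe agents sum to zero. Thus $x^*$ restricts to an allocation of the set $S$ of all other agents, and this allocation satisfies the inequality. Truncate the buyers' bundles at $\Delta\mathbf 1$ and cancel the corresponding sales within $S$. This lowers no $b_k$. ∎

### 3.2 Arbitrary Settings

Under transferable utility, $S$ deviates whenever $s>0$. In general it cannot, since no common price list need satisfy all its members. The next lemma will let us bound the size of $S$ independently of the number of agents.

**Lemma 3.3.** *There are prices $p\ge0$ at which at most $L^2$ agents have positive gain from some trade in $X$.*

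*Proof.* Let $X'$ be the set of vectors in $X$ that are trades of at least $L$ agents. For $x\in X'$, let $B(x)$ be the $L$-th largest of the numbers $b_k(x)$. It suffices to find $p\ge0$ with $B(x)\le p\cdot x$ for all $x\in X'$. Each $x\in X$ then gives positive gain to fewer than $L$ agents, and $|X|\le L$.

Suppose that no such $p$ exists. Then the piecewise linear convex function $\max_{x\in X'}(B(x)-p\cdot x)$ attains a positive minimum $\varepsilon$ on $\mathbb R^m_{\ge0}$, say at $q$. Call $x\in X'$ *tight* if $B(x)-q\cdot x=\varepsilon$. By the optimality conditions, some convex combination of tight vectors equals $-z$, where $z\ge0$ and $z_a=0$ whenever $q_a>0$.

These conditions form a linear system with integer coefficients, so they have a rational solution. Clearing denominators gives a nonempty multiset with sum zero that consists of tight vectors and of additional unit vectors $e_a$ with $q_a=0$. By Lemma 2.4, we may assume that it has at most $L$ elements. It contains a tight vector, since the additional vectors alone cannot sum to zero.

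Each tight $x$ has at least $L$ agents with $b_k(x)\ge B(x)$. We can therefore assign the tight vectors of the multiset to distinct agents, each of whom gains at least $\varepsilon$ at $q$. Their trades satisfy (1), so they form an objection. This contradicts weak stability. ∎

**Corollary 3.4.** *The set $S$ in Lemma 3.2 can be chosen with $|S|\le L^3$.*

*Proof.* By Lemma 2.4, split $S$ into groups of at most $L$ agents whose trades sum to zero. Take $p$ from Lemma 3.3. A group $G$ with $\sum_{k\in G}b_k(x_k)>0$ contains an agent with positive gain at $p$, so there are at most $L^2$ such groups. Discard all others. ∎

*Proof of Theorem 1.1.* By Lemma 2.3, it suffices to show that every weakly stable $\rho$ is Walrasian. Take $\ell=\Delta$ and $t=2\Delta L^3$. Lemma 3.1 and Corollary 3.4 give
$$(t-\Delta+1)s\le\sum_{k\in S}\big(b_k(x_k)-\underline p\cdot x_k\big)\le\sum_{i\in S\cap I}(\overline p-\underline p)\cdot x_i\le\Delta L^3s .$$
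Hence $s=0$, and Lemma 3.1 applies. ∎

### 3.3 Single Side Payments

Now let one side $P$ pool its gains. The pool can pay dealers to correct a small imbalance in the coalition's trades. The difficulty is that the gains of $S$ may all lie on the other side. We therefore first find prices, and a fractional coalition, that move a polynomial share of these gains to $P$.

**Lemma 3.5.** *Let $H=\lceil\log_2(\Delta L^3)\rceil$ and $c=9m\Delta H$, and let $\mathcal E$ have a fringe of size $3c$. If, for some $P\in\{I,J\}$, the weakly stable vector $\rho$ admits no $P$-objection, then $\rho\in\mathcal W(\mathcal E)$.*

*Proof.* Take $t=3c$ and $\ell=2c$, and suppose that $s>0$. Split the $2c$ dealers on each side of each item into two batches of $c$. Take $S$ and $x$ from Corollary 3.4. We construct a $P$-objection in three steps.

**Choosing the prices.** Write $u^+=\max\{u,0\}$. For $q\ge0$ and $0<\theta\le1$, define
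$$G(q)=\sum_{k\in S\cap P}\big(b_k(x_k)-q\cdot x_k\big)^+,\qquad G'(q)=\sum_{k\in S\setminus P}\big(b_k(x_k)-q\cdot x_k\big)^+,$$
$$\delta(q)=\sum_a(q_a-\overline p_a)^++\sum_{a:\,\underline p_a>0}(\underline p_a-q_a)^+,$$
$$f(\theta)=\min_{q\ge0}\ \big(\theta G(q)+G'(q)+c\,\delta(q)\big).$$
Let $q_\theta$ be a minimizer, and put $F=f(1)$. As $\sum_{k\in S}x_k=0$, Lemma 3.2 gives $F\ge(c+1)s$.

Evaluate the objective at $q=\underline p$ if $P=I$, and at $q=\overline p$ if $P=J$. There $\delta=0$, and Lemma 3.1 gives $G'=0$ and $G\le L^3\Delta s$. Hence $f(2^{-H})\le s\le F/2$.

Using $q_\theta$ as a candidate for the parameter $2\theta$ shows that
$$f(2\theta)-f(\theta)\le\theta G(q_\theta).$$
Sum this over $\theta=2^{-1},\dots,2^{-H}$. For one of these values, with $q=q_\theta$, we obtain
$$\theta G(q)\ge\frac F{2H}. \tag{2}$$

Fix this $\theta$ and $q$, and let $D=s+\delta(q)$. Since $f$ is non-decreasing, $c\,\delta(q)\le F$. Therefore
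$$D\le\frac{2F}{c},\qquad \sum_a(\overline p_a-q_a)^+\le D,\qquad \sum_a(q_a-\underline p_a)^+\le D. \tag{3}$$
By Lemma 3.1 and (3), no agent gains more than $\Delta D$ at $q$ from a trade in $X$.

**A fractional coalition.** The optimality conditions for $q$ give numbers $\lambda_k\in[0,1]$ for $k\in S$, numbers $\mu_a,\nu_a\in[0,c]$, and a vector $z\ge0$ with $q\cdot z=0$, such that
$$\sum_{k\in S}\lambda_kx_k+\sum_a(\mu_a-\nu_a)e_a=-z .$$
They have the following properties.

- If $k$ has negative gain, then $\lambda_k=0$. If $k\in P$ has positive gain, then $\lambda_k=\theta$.
- If $\mu_a>0$, then $\underline p_a>0$ and $q_a\le\underline p_a$.
- If $\nu_a>0$, then $q_a\ge\overline p_a$.

Give each first-batch buying dealer of $a$ the trade $x_k=e_a$ and the weight $\lambda_k=\mu_a/c$. Give each first-batch selling dealer of $a$ the trade $x_k=-e_a$ and the weight $\lambda_k=\nu_a/c$.

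Let $U$ be the set of agents with positive weight, and let $\gamma_k$ be the gain of $k\in U$ from $x_k$ at $q$. Then $\gamma_k\ge0$ for all $k\in U$, and by (2),
$$\sum_{k\in U}\lambda_kx_k=-z,\qquad \sum_{k\in U\cap P}\lambda_k\gamma_k\ge\frac F{2H}.$$

**Rounding.** Replace $\lambda$ by a vertex of the polytope $\{\lambda\in[0,1]^U:\sum_k\lambda_kx_k=-z\}$ that maximizes the last sum. At most $m$ of its entries are fractional. Let $C$ consist of the agents with weight one and the fractional agents outside $P$. The members of $C$ in $P$ have total gain at least $F/(2H)-m\Delta D$, which is positive by (3).

The trades of $C$ sum to an integer vector $-z+d$. Fractional agents in $P$ were rounded down and the others were rounded up. Thus $0\le d\le m\Delta\mathbf 1$ if $P=J$, and $-m\Delta\mathbf 1\le d\le0$ if $P=I$. We now restore (1) at the expense of $P$.

- *Case $P=J$.* Each item has excess demand at most $m\Delta\le c$. Cover it with second-batch selling dealers, each of whom has gain at least $q_a-\overline p_a$. An item in excess supply has $z_a>0$, and hence price zero.
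- *Case $P=I$.* No item is in excess demand, and an item with $q_a>0$ has excess supply at most $m\Delta$. If $\underline p_a>0$, sell these units to second-batch buying dealers. If $\underline p_a=0$, add them to the bundle of any buyer in $C$. Either way, each unit changes the buyers' total gain by at least $\underline p_a-q_a$.

By (3), the correction costs $P$ at most $m\Delta D$. All members outside $P$ have non-negative gain, and the members in $P$ have total gain at least
$$\frac F{2H}-2m\Delta D\ \ge\ \frac FH\Big(\frac12-\frac49\Big)>0 .$$
This is a $P$-objection, a contradiction. Hence $s=0$, and Lemma 3.1 applies. ∎

Since $H\le4m\log_2(2m\Delta+1)$, we have $3c\le108\,m^2\Delta\log_2(2m\Delta+1)$. Lemmas 2.3 and 3.5 together prove Theorem 1.2.

### 3.4 Large Random Markets

The fringe condition holds automatically in large markets in which single-unit trades occur at the limiting prices.

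**Corollary 3.6.** *Draw agents independently from a distribution over buyers and sellers with trade size $\Delta$ and uniformly bounded valuations. Suppose that, at some prices $p^*>0$, an agent's optimal trade is almost surely unique, has mean zero, and equals each of the vectors $\pm e_a$ with positive probability. Then almost surely, for all large $n$, the conclusion of Theorem 1.1 holds for the economy of the first $n$ agents.*

*Proof.* Call the utility that an agent loses at $p^*$ by making a given trade instead of her optimal one its *regret*. Efficient allocations are those that minimize total regret.

By the strong law of large numbers, the optimal trades sum to $o(n)$. Letting $o(n)$ single-unit traders abstain therefore gives an allocation with total regret $o(n)$.

For some $\eta>0$, each vector $\pm e_a$ is the optimal trade of $\Omega(n)$ agents for whom every other trade has regret at least $\eta$. In an efficient allocation, all but $o(n)$ of them make their optimal trade. The economy thus has a fringe of size $\Omega(n)$. ∎

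## 4 Separations

The lower bounds rest on one obstruction. Many agents are paid less than they could earn together, but their bundles match only in a coalition larger than any that exists. The fringe could absorb the mismatch, yet no single member can afford to trade with it.

In the third-order setting, the required coalition size is a least common multiple (Example A.3). With anonymous prices, it is the determinant of a cyclic system of trades (Example A.4). Both economies have a unique efficient allocation and a Walrasian equilibrium. The stable outcome in the second is also inefficient.

*Proof of Theorem 1.3.* By [10, Theorem 1.3], all settings in the first row have the same core as the settings with full side payments. Let $\rho$ lie in this core, and apply Lemma 3.2 with $t=\ell=\Delta$. If $s>0$, then $S$ has an allocation with welfare above $\rho(S)$, and it deviates using side payments. So $s=0$, and $\rho$ is Walrasian by Lemma 3.1.

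The upper bound in the second row follows from Lemmas 2.3 and 3.5. Those in the last two rows follow from Theorem 1.1.

Example A.1 gives the lower bound $\Delta$ in all settings. Examples A.3 and A.4 give the lower bounds in the third and fourth rows. For $\Delta=2m$, both grow at least exponentially in $m$, which proves the final statement. ∎

## 5 Concluding Remarks

When trade sizes are bounded, a sufficiently large fringe of single-unit traders makes pricing rules and side-payment schemes irrelevant to stability. Its required size does not depend on the valuations or on the number of other agents. It does depend on the rules: unless prices are fully personalized, allowing side payments on either side changes it from exponential to polynomial.

Two quantitative gaps remain. We do not know whether the threshold in the second row of Theorem 1.3 must grow with $m$ at all. In the last two rows, the bounds agree for $\Delta\ge m^2$ only up to a constant factor in the exponent.

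## Appendix A Examples

### A Fringe of Size $\Delta-1$ Does Not Suffice

**Example A.1.** Let $\Delta\ge2$. Every item has $\Delta-1$ single-unit buyers with value $1$ and $\Delta-1$ single-unit sellers with cost $1$. One item $a$ also has two large traders. The large buyer values $\Delta$ units of $a$ at $\Delta$, and fewer units at $0$. The large seller owns $\Delta$ units and has cost $\Delta-\frac12$ for every nonempty sale.

At prices $\mathbf 1$, only the large seller can earn a positive payoff, namely $\frac12$. Thus no coalition has welfare above $\frac12$. The allocation in which everyone trades attains this value, so there is a fringe of size $\Delta-1$.

Let only the two large agents trade, at the unit price $1-1/(2\Delta)$. The large buyer gets $\frac12$, and all others get $0$. A coalition without her cannot create positive welfare, since the other buyers of $a$ have total value only $\Delta-1$. By (F1) and (F2), this payoff vector lies in every core.

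It is not Walrasian. The zero payoffs of the single-unit traders force $p_a=1$, and at this price the large seller would earn $\frac12$.

### Economies with Listed Trades

The remaining examples share a construction. Fix a large number $M$, and call $w_k(x)-M\mathbf 1\cdot x$ the *surplus* of the trade $x$. Each agent *lists* one or two trades, whose surpluses are specified independently of $M$.

A buyer values a bundle like the best listed bundle that it contains, and at $0$ if there is none. A seller owns the union of her listed bundles. Her cost for a nonempty bundle is that of the cheapest listed bundle containing it. If there is none, the cost is $3M$; this will occur only for bundles of two units. Every nonzero unlisted trade then has surplus at most $-M+O(1)$ as $M\to\infty$.

The payoff vectors $\rho\ge0$ below are independent of $M$. By (F1), a deviation by a coalition $C$ with trades $y$ satisfies
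$$\sum_{k\in C}\big(w_k(y_k)-M\mathbf 1\cdot y_k-\rho_k\big)>0. \tag{4}$$
Without side payments, an agent who does not trade cannot improve. For large $M$, it follows that *every member of a deviating coalition makes a listed trade*.

### Replication Does Not Replace the Fringe

**Example A.2.** There is one item. For $n\ge4$ with $n\equiv1\pmod3$, take $n$ buyers who list two units with surplus $1$, and $n$ sellers who list three units with surplus $0$. Let $n-1$ buyers trade with $2(n-1)/3$ sellers at the unit price $M$.

In a first-order deviation without side payments, the sellers need a price above $M$. Then only the excluded buyer can improve, and her two units match no set of sellers. The outcome is therefore stable. It is not Walrasian, because identical buyers receive different payoffs.

### The Third-Order Setting

**Example A.3.** Let $1\le t<\binom\Delta m$. Assign the numbers $\Delta-m+1,\dots,\Delta$ to the items as *block sizes* $\alpha_a$, and let $\Lambda$ be their least common multiple. As in [15],
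$$\frac1{m\binom\Delta m}=\int_0^1u^{\Delta-m}(1-u)^{m-1}\,du=\sum_{n=0}^{m-1}\binom{m-1}n\frac{(-1)^n}{\Delta-m+1+n}$$
is a positive integer multiple of $1/\Lambda$. Hence $\Lambda\ge m\binom\Delta m>mt$.

There are $mt$ *wholesalers*, each listing the sale of one unit of every item. For each item $a$, choose $u_a\ge t$ such that $\alpha_a$ divides $(m-1)t+u_a$, and add

- $t$ *retail buyers*, who list the purchase of one unit of $a$,
- $u_a$ *retail sellers*, who list the sale of one unit of $a$, and
- $((m-1)t+u_a)/\alpha_a$ *block buyers*, who list the purchase of $\alpha_a$ units of $a$.

All listed surpluses equal $2$. The listed trades sum to zero and are uniquely optimal at prices $M\mathbf 1$. They form the unique efficient allocation, which has a fringe of size $t$.

**The outcome.** Each wholesaler sells exactly one unit to a retail buyer, at price $M-1$. All other units go to block buyers at price $M$. These are third-order prices. The payoffs are not Walrasian: at the efficient allocation, the retail buyers' payoffs would require $p_a=M-1$, and the retail sellers' payoffs would require $p_a=M$.

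**Stability.** Consider a third-order deviation without side payments. All its trades are listed, so every nonempty package is a single unit. Each buyer thus pays the same price to all her sellers. To improve, a block buyer must pay less than $M$ per unit, and a retail buyer less than $M-1$.

Consequently, no retail seller can join. A wholesaler who serves a retail buyer receives less than her current revenue $mM-1$, so no retail buyer can join either. The coalition consists of wholesalers and block buyers. Its number of wholesalers is then a positive multiple of every $\alpha_a$, which is impossible because $mt<\Lambda$.

### The First- and Second-Order Settings

**Example A.4.** Let $n=\lfloor m/2\rfloor$, $\alpha=\Delta$ and $\beta=\Delta-1$. Let $t\ge1$ satisfy $4t+2\Delta\le\beta^{n-1}$, which forces $n\ge3$. We first assume that $m$ is even. The items are $a_l$ and $a_l'$ for $l=1,\dots,n$, and we put $a_{n+1}=a_1$. Set
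$$\kappa=\frac\alpha\beta,\qquad g_l=\kappa^{l-1},\qquad \varepsilon=\frac1{10n},\qquad E=2\Delta g_n,\qquad u=2t+\beta .$$

Define integers $c_n=0$ and $d_1=2t$, and for $l<n$,
$$c_l=\Big\lceil\frac{2t+\alpha c_{l+1}}\beta\Big\rceil,\qquad d_{l+1}=\beta c_l-\alpha c_{l+1}.$$
Then $2t\le d_l<u$. Since $\alpha=\beta+1$, we also have $c_l+u\le\kappa(c_{l+1}+u)$. Thus $R=2d_1+2\alpha c_1$ satisfies
$$R\le2u+2\alpha u(\kappa^{n-1}-1)=\frac{2u}{\beta^{n-1}}(\alpha^n-\beta^n)<\alpha^n-\beta^n. \tag{5}$$

For each $l$, the economy contains the following agents.

| Agents | Number | Listed trades | Surplus |
|---|---|---|---|
| pair sellers | $(2\beta+1)u$ | sell one $a_l$ and one $a_l'$ | $E$ |
| idle pair sellers | $2\alpha c_l+d_l$ | sell one $a_l$ and one $a_l'$ | $-\varepsilon/2$ |
| block buyers | $2u$ | buy $\alpha$ of $a_l'$ and $\beta$ of $a_{l+1}$ | $E$ |
| idle block buyers | $2c_l$ | buy $\alpha$ of $a_l'$ and $\beta$ of $a_{l+1}$ | $-\varepsilon/2$ |
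| plain buyers | $u-d_l+t$ | buy one $a_l$ | $E$ |
| flexible buyers | $d_l-t$ | buy one $a_l$; or buy one $a_l'$ | $E$; or $E-\frac32g_l$ |
| plain sellers | $u-t$ | sell one $a_l'$ | $E$ |
| flexible sellers | $t$ | sell one $a_l'$; or sell one $a_l$ | $E$; or $E-\frac32g_l$ |

In addition, $R$ *rationed buyers* list one unit of $a_1$ with surplus $1$.

**The outcome.** All item prices equal $M$. Every agent who has a trade of surplus $E$ makes it, and the others do not trade. Supply and demand both equal $(2\beta+1)u$ for $a_l$, and both equal $2\alpha u$ for $a_l'$. All agents except the rationed buyers make an optimal trade.

**The efficient allocation.** Consider the prices
$$p(a_l)=M+g_l\big(1-(2l-1)\varepsilon\big),\qquad p(a_l')=M-g_l(1-2l\varepsilon).$$
Moving from $M\mathbf 1$ to $p$ has the following effects.

- The payoff from a pair sale rises by $\varepsilon g_l$, and that from a block purchase with $l<n$ rises by $\alpha\varepsilon g_l$. As $c_n=0$, all idle agents now strictly prefer to trade.
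- The rationed buyers earn $\varepsilon>0$ by trading.
- The second trade of a flexible agent improves by at least $\frac85g_l$ relative to her first, so she switches to it.
- Every trade of surplus $E$ keeps a positive payoff.

The optimal trades at $p$ are therefore unique, and we check that they clear the market. For $a_l'$, supply and demand both rise by $2\alpha c_l+d_l-t$. For $a_l$, supply rises by $2\alpha c_l+d_l+t$. Demand for $a_l$ falls by $d_l-t$ through the flexible buyers. It rises by $2\beta c_{l-1}$ if $l>1$ and by $R$ if $l=1$, and both of these equal $2d_l+2\alpha c_l$. The net changes again agree.

Hence these trades form a Walrasian equilibrium and the unique efficient allocation. The plain and flexible agents give it a fringe of size $t$. The outcome above is inefficient, and so its payoffs are not Walrasian.

**Stability.** Consider a first- or second-order deviation without side payments. All its trades are listed. A listed sale and a listed purchase have at most one unit in common, so every nonempty second-order package is a single unit. In both orders, the deviation therefore uses item prices. Write them as $M+\xi_l$ for $a_l$ and $M-\eta_l$ for $a_l'$. Strict improvement requires the following.

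| Trade in the deviation | Necessary condition |
|---|---|
| pair sale at level $l$ | $\eta_l<\xi_l$ |
| block purchase at level $l$ | $\xi_{l+1}<\kappa\eta_l$ |
| single purchase of $a_l$, buyer not rationed | $\xi_l<0$ |
| single sale of $a_l'$ | $\eta_l<0$ |
| single sale of $a_l$ | $\xi_l>\frac32g_l$ |
| single purchase of $a_l'$ | $\eta_l>\frac32g_l$ |
| purchase by a rationed buyer | $\xi_1<1$ |

Every traded item needs both a seller and a buyer, which gives two implications.

- If $a_l$ is traded and $\xi_l<g_l$, it is sold by pair sellers. Then $a_l'$ is traded and $\eta_l<\xi_l$.
- If $a_l'$ is traded and $\eta_l<g_l$, it is bought by block buyers. Then $a_{l+1}$ is traded and $\xi_{l+1}<\kappa\eta_l$.

Suppose that a traded item had a negative value of $\xi$ or $\eta$. As $\kappa>1$, these values would decrease strictly all the way around the cycle $a_1,a_1',a_2,\dots,a_n',a_1$, which is impossible. This excludes the third and fourth kinds of trade.

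By (4), the coalition contains a rationed buyer, so $\xi_1<1=g_1$. The two implications give $\xi_l<g_l$ and $\eta_l<g_l$ for all $l$. This excludes the fifth and sixth kinds of trade.

The coalition thus consists of $R'$ rationed buyers, where $1\le R'\le R$, together with pair sellers and block buyers. Let $z_l$ be its number of block buyers at level $l$. Clearing $a_l'$ requires exactly $\alpha z_l$ pair sellers at level $l$. Clearing the items $a_l$ then requires
$$\alpha z_{l+1}=\beta z_l\quad(l<n),\qquad \alpha z_1=\beta z_n+R'.$$
Since $\alpha$ and $\beta$ are coprime, $z_1=j\alpha^{n-1}$ and $z_n=j\beta^{n-1}$ for some integer $j$. Hence $R'=j(\alpha^n-\beta^n)$, which contradicts (5). The outcome is stable in both orders.

**Odd $m$.** Add one item with $t$ single-unit buyers and $t$ single-unit sellers, all with surplus $E$. They trade at price $M$ both in the outcome and in the equilibrium. None of them can join a deviation, since the price of this item would have to be both below and above $M$. The rest of the argument is unchanged.
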